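\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\HL}{\operatorname{HL}}

\begin{document}

\title{Blind Trimming Levels of Symmetry Tests around an Unknown Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetry test centered at the $\alpha$-trimmed mean can have zero Bahadur slope for a particular $\alpha$. For the Wilcoxon test this is shown to happen against every unimodal alternative: the pseudomedian of a unimodal distribution is always one of its trimmed means. Moreover, the range of the trimmed means is subadditive for two independent unimodal variables. Against skewed log-concave alternatives, the levels at which the Wilcoxon test can fail are exactly $0<\alpha<1/4$. Sharp local thresholds are found for the characterization-based tests.
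\end{abstract}

{\small\textbf{keywords:} $\alpha$-trimmed mean; pseudomedian; unimodality; mean--median inequality; asymptotic efficiency}

\section{Introduction}

A test of symmetry designed for a known center is usually adapted to an unknown one by subtracting a location estimator from the data. Wilcoxon-type tests for an unknown center can be found in \cite{AKZ,BGW,VGZ}. In effect, such a test compares two measures of location, and it misses any asymmetry that leaves them equal.

Milo\v sevi\'c and Obradovi\'c \cite{MO} centered a number of tests at the $\alpha$-trimmed mean and plotted their local approximate Bahadur indices against $\alpha$, for six families of close alternatives. They observed that the curve of each integral-type test falls to zero somewhere. Partly for this reason, they found it hard to recommend a value of $\alpha$.

The aim of this paper is to decide whether such a zero must exist, and where it can lie.

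Recall that the approximate Bahadur slope of a statistic $T_n$ is $a_Tb_T^2$, where $b_T$ is its limit in probability under the alternative and $a_T$ is determined by its limiting null distribution. The question is therefore about the zeros of $b_T$. For the Wilcoxon test, $b_T=0$ means that the trimmed mean equals the pseudomedian $\HL(X)$, the median of the average of two independent copies of $X$. This is the functional estimated by the Hodges--Lehmann statistic \cite{HL}.

The closest general result known to us is due to Doksum \cite{Dok}: every measure of location (see also \cite{BL}) lies between the infimum and the supremum of the midquantiles. For the exponential distribution this gives the interval $[\log2,\infty)$, whereas the trimmed means fill only $[\log 2,1]$. Conditions for the mean--median inequality are given in \cite{vZ79}, and several robust means are compared in \cite{Li} under monotonicity assumptions on the midquantiles. Medians of sums have been bounded within particular families, such as Gaussian quadratic forms \cite{SB} and, recently, sums and differences of two gamma variables \cite{GO}.

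We prove that the pseudomedian of every unimodal distribution is one of its trimmed means (Theorem \ref{blind}). No skewness, moment condition or closeness to symmetry is assumed. A companion result bounds the trimmed means of a sum of two independent unimodal variables (Theorem \ref{sum}). For right-skewed log-concave distributions, the pseudomedian lies strictly between the $1/4$-trimmed mean and the mean, and $1/4$ cannot be lowered (Theorem \ref{where}). Finally, we determine for which tests and null distributions a zero of the local efficiency is unavoidable, and how much trimming excludes it for skewed alternatives (Theorems \ref{dich} and \ref{local}). To our knowledge these results are new.

\section{Test statistics}

Throughout, $X$ has a continuous distribution function $G$ whose support is an interval, so that $Q=G^{-1}$ is continuous on $(0,1)$. Put $D(u)=Q(u)+Q(1-u)$. The trimmed means are
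\begin{equation*}
\mu(\alpha)=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}Q(u)\,du=\frac1{1-2\alpha}\int_\alpha^{1/2}D(u)\,du,\qquad 0<\alpha<1/2,
\end{equation*}
together with the median $\mu(1/2)$ and, if $E|X|<\infty$, the mean $\mu(0)$. We call these values of $\alpha$ admissible. Since $\mu$ is continuous, the set $\T(X)$ of all trimmed means is an interval.

For a center $c$ and $t\ge0$, write
\begin{equation*}
a(t)=P\{X-c>t\},\qquad b(t)=P\{X-c<-t\},\qquad \Delta=a-b,\qquad L=1-a-b .
\end{equation*}
Thus $L$ is the distribution function of $|X-c|$. Let $\mathcal K$ be the class of $K\in C^1[0,1]$ with $K'>0$ on $(0,1/2)$, and define
\begin{equation}\label{BK}
B_K(c)=\int_0^\infty\big(K(a)-K(b)\big)\,dL=\int_0^\infty\omega\Delta\,dL,\qquad \omega=\int_0^1K'\big(ya+(1-y)b\big)\,dy .
\end{equation}
The weight $\omega(t)$ is nonincreasing if $K$ is convex, and nondecreasing if $K$ is concave. Replacing $(X,c)$ by $(-X,-c)$ changes the sign of $B_K(c)$.

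We consider the following integral-type statistics from \cite{MO}. Let $Y_i=X_i-\widehat\mu(\alpha)$, where $\widehat\mu(\alpha)$ is the sample trimmed mean, and let $Y_{j:k}$ be the $j$th order statistic of $Y_1,\dots,Y_k$. Each statistic is the average of its kernel over the sample.
\begin{itemize}
\item The Wilcoxon statistic ${\rm W}$:
\[{\rm I}\{Y_1+Y_2>0\}-\tfrac12,\qquad K(u)=u.\]
\item The statistic ${\rm BH}^I$, based on the characterization in \cite{BH}:
\[{\rm I}\{|Y_1|<|Y_3|\}-{\rm I}\{|Y_{2:2}|<|Y_3|\},\qquad K(u)=u(1-u).\]
\item The statistics ${\rm NA}^I(k)$, $k\ge2$ (see \cite{NA}):
\[{\rm I}\{|Y_{1:k}|<|Y_{k+1}|\}-{\rm I}\{|Y_{k:k}|<|Y_{k+1}|\},\qquad K(u)=1-u^k-(1-u)^k.\]
\item The statistics ${\rm MO}^I(k)$, $k\ge1$ (see \cite{MO16}):
\[{\rm I}\{|Y_{k:2k}|<|Y_{2k+1}|\}-{\rm I}\{|Y_{k+1:2k}|<|Y_{2k+1}|\},\qquad K(u)=\tbinom{2k}{k}u^k(1-u)^k.\]
\end{itemize}
For a fixed center $c$, each kernel has expectation $B_K(c)$ with the indicated $K$. For ${\rm W}$ this holds because $Y_1+Y_2$ has the sign of the summand of larger modulus. For the others it follows from the distribution of order statistics. In the case of ${\rm W}$ we drop the index: with $X'$ an independent copy of $X$,
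\begin{equation*}
B(c)=\int_0^\infty\Delta\,dL=P\{X+X'>2c\}-\tfrac12 .
\end{equation*}

We can also write
\begin{equation}\label{BE}
B_K(c)=E\big[K\big(1-G(c+|X-c|)\big)-K\big(G(c-|X-c|)\big)\big].
\end{equation}
Up to $O(1/n)$, each statistic equals \eqref{BE} evaluated at the empirical distribution and at $c=\widehat\mu(\alpha)$. By the Glivenko--Cantelli theorem, its limit in probability is $B_K(\mu(\alpha))$.

\section{Zeros of the Bahadur Slopes}

\begin{definition}
An admissible $\alpha$ is a blind level for $K$ against $G$ if $B_K(\mu(\alpha))=0$.
\end{definition}

We call $X$ unimodal if it has a density $g$ that is nondecreasing up to some point, a mode, and nonincreasing after it.

Let $\psi_t(x)=\max(-t,\min(x,t))$ be Huber's score function. Its connection with trimmed means is classical (see \cite{Hub,Jae}). We need it in the following form.

\begin{lemma}\label{huber}
Take $c=0$ and put $\Phi(t)=E\psi_t(X)=\int_0^t\Delta(x)\,dx$. The following are equivalent:
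\begin{itemize}
\item[(i)] $\mu(\alpha)\ge0$ for all $0<\alpha<1/2$;
\item[(ii)] $\Phi(t)\ge0$ for all $t>0$;
\item[(iii)] $E\varphi(X)\ge0$ for every bounded, continuous, odd, nondecreasing $\varphi$ that is concave on $[0,\infty)$.
\end{itemize}
\end{lemma}
\textbf{Proof.} The functions in (iii) include the $\psi_t$ and are positive mixtures of them, so (ii) and (iii) are equivalent. Put $\Psi(\alpha)=\int_\alpha^{1-\alpha}Q$.

Assume (i), and suppose that $\Phi(t_0)<0$. Let $t$ minimize $\Phi$ on $[0,t_0]$. Then $t>0$, $\Phi(t)<0$ and $\Delta(t)\le0$. Put $\alpha=a(t)\le b(t)$. Since the support is an interval, $\alpha<1/2$. We have $Q\le-t$ on $(0,\alpha)$, $Q\le t$ on $(\alpha,1-\alpha)$, and $Q\ge t$ on $(1-\alpha,1)$. Hence
\[\Phi(t)=\int_\alpha^{1-\alpha}\psi_t(Q)\ge\Psi(\alpha)\ge0,\]
a contradiction. (If $\alpha=0$, integrate over $(\delta,1-\delta)$ and let $\delta\to0$.)

Assume (ii), and suppose that $\Psi(\alpha_0)<0$. Let $\alpha$ minimize $\Psi$ on $[\alpha_0,1/2]$. Then $\alpha<1/2$ and $D(\alpha)=-\Psi'(\alpha)\le0$. Thus $t=-Q(\alpha)$ is positive and $|Q|\le t$ on $[\alpha,1-\alpha]$. This gives $\Phi(t)\le-\alpha t+\Psi(\alpha)+\alpha t<0$, a contradiction. \hfill$\Box$

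\medskip
The first theorem shows that the Wilcoxon test has a blind level against every unimodal alternative.

\begin{theorem}\label{blind}
Let $X$ be unimodal and let $K\in\mathcal K$ be convex.
\begin{itemize}
\item[(a)] If $c\le\inf\T(X)$ and $c<\mu(1/2)$, then $B_K(c)>0$.
\item[(b)] The function $B_K$ has a zero, and all its zeros belong to $\T(X)$. Hence a blind level exists. In particular, $\HL(X)=\mu(\alpha)$ for some admissible $\alpha$.
\end{itemize}
\end{theorem}
\textbf{Proof.} (a) We may take $c=0$. Then $\Delta(0)>0$, and $\Phi\ge0$ by Lemma \ref{huber}. Put $\Lambda(t)=\int_0^t\Delta\,dL$, and count $\infty$ among the zeros of $\Delta$. We claim that
\begin{equation}\label{claim}
\Lambda(z)\ge\tfrac12\Delta^2(0)\quad\text{at every zero $z$ of $\Delta$.}
\end{equation}
Almost everywhere $L'(t)=g(t)+g(-t)$ and $\Delta'(t)=g(-t)-g(t)$, so that
\begin{equation}\label{two}
L'(t)=2\min\{g(t),g(-t)\}+|\Delta'(t)|=2g(-t)-\Delta'(t).
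\end{equation}
Let $s=\inf\{t:\Delta(t)<0\}\in(0,\infty]$, which is a zero of $\Delta$. If $z\le s$, the first expression in \eqref{two} gives $\Lambda(z)\ge\int_0^z\Delta|\Delta'|\ge\Delta^2(0)/2$.

Now let $z>s$. There are points $t_n>s$ decreasing to $s$ with $g(-t_n)<g(t_n)$. By unimodality, $g$ is nondecreasing on $(-\infty,-t_n]$ and $g\ge g(-t_n)$ on $[-t_n,t_n]$. Put $\gamma=\lim g(-t_n)$. Then $g\ge\gamma$ on $[-s,s]$, and the function
\[w(t)=\gamma\quad(t\le s),\qquad w(t)=g(-t)\quad(t>s)\]
is nonincreasing and integrable. Use the first expression in \eqref{two} on $(0,s)$ and the second on $(s,z)$. Since $\int_s^z\Delta\Delta'=0$, we get
\[\Lambda(z)\ge\tfrac12\Delta^2(0)+2\int_0^zw(t)\Delta(t)\,dt=\tfrac12\Delta^2(0)+2\int_0^\gamma\Phi(\min\{z,\tau_y\})\,dy,\]
where $\tau_y=\sup\{t:w(t)>y\}$. This proves \eqref{claim}.

The function $\Delta$ is positive before its first zero, and $\Lambda$ is monotone on every interval free of zeros. Therefore $\Lambda\ge0$, and $\Lambda(t)>0$ whenever $L(t)>0$. The weight $\omega$ in \eqref{BK} is nonnegative and nonincreasing, so
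\[B_K(0)=\int_0^{\omega(0)}\Lambda(\sigma_y)\,dy,\qquad\sigma_y=\sup\{t:\omega(t)>y\}.\]
Take $t_0$ with $0<L(t_0)<1$. Then $\omega(t_0)>0$, and the integrand is positive for $y<\omega(t_0)$. Hence $B_K(0)>0$.

(b) By \eqref{BE}, $B_K$ is continuous and tends to $\pm\int_0^1(K(u)-K(0))\,du\ne0$ as $c\to\mp\infty$. So it has a zero. A point outside the interval $\T(X)$ is strictly below or strictly above all trimmed means. By (a), applied to $X$ or to $-X$, it is not a zero. \hfill$\Box$

\medskip
The pseudomedian is half the median of $X+X'$. The next theorem allows two different summands and controls all trimmed means of their sum. We use two classical facts (see \cite{DJ}). By Khintchine's theorem, a unimodal variable with mode $M$ is distributed as $M+U_0\xi$, where $U_0$ is uniform on $(0,1)$ and independent of $\xi$. By Ibragimov's theorem, the convolution of a unimodal density with a log-concave one is unimodal.

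\begin{theorem}\label{sum}
If $X$ and $Y$ are independent and unimodal, then
\[\inf\T(X+Y)\ge\inf\T(X)+\inf\T(Y),\qquad\sup\T(X+Y)\le\sup\T(X)+\sup\T(Y).\]
\end{theorem}
\textbf{Proof.} By translation, reflection and Lemma \ref{huber}, it suffices to prove that $E\psi_t(X+Y)\ge0$ when all trimmed means of $X$ and $Y$ are nonnegative.

\emph{Smoothing.} Let $U$ be uniform on $(-1,1)$ and $N$ standard normal, all variables being independent. For $\varepsilon>0$ put
\[Z=Y+tU+\varepsilon N+\varepsilon,\qquad h(x)=E\sgn(x+Z).\]
As $\varepsilon\to0$, we have $Eh(X)\to E\sgn(X+Y+tU)=E\psi_t(X+Y)/t$. So it is enough to show that $Eh(X)\ge0$.

The variable $tU+\varepsilon N$ is symmetric and unimodal. Hence the derivative of $x\mapsto E\psi_z(x+tU+\varepsilon N)$, which is $P\{|x+tU+\varepsilon N|<z\}$, decreases in $|x|$. Lemma \ref{huber}(iii), applied to $Y$, gives $E\psi_z(Z-\varepsilon)\ge0$ for all $z>0$. Dividing by $z$ and letting $z\to0$, we also get $E\sgn(Z-\varepsilon)\ge0$. Since $Z$ has a positive density,
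\begin{equation}\label{hpos}
h(0)>0,\qquad\int_{-z}^zh(x)\,dx=2E\psi_z(Z)>0\quad(z>0).
\end{equation}
The density of $Z$ is unimodal and real analytic. Thus $h$ increases from $-1$ to $1$, and $h'$ is first strictly increasing and then strictly decreasing.

\emph{A family of comparison functions.} Put $\eta(z)=-h(-z)$ for $z\ge0$. The function $z\eta'(z)-\eta(z)$ is positive at $0$. Its derivative is $z\eta''(z)$, so it first increases, possibly on an empty interval, and then strictly decreases. It takes negative values, because $\eta(z)/z$ is eventually positive and tends to zero. Hence it has a unique zero $z_*$. This zero lies in the interior of the region where $\eta'$ strictly decreases, and $0<\eta'(z)\le\eta(z)/z$ for $z\ge z_*$.

For $z\ge z_*$ let $\varphi_z$ be the odd function equal to $x\eta(z)/z$ on $[0,z]$ and to $\eta(x)$ on $[z,\infty)$. It satisfies the conditions in Lemma \ref{huber}(iii), so $E\varphi_z(X)\ge0$. Define
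\[R_z(x)=\int_{-z}^x\big(h(y)-\varphi_z(y)\big)\,dy .\]
Since $\varphi_z=h$ on $(-\infty,-z]$, we have $R_z=0$ there. For $x\ge z$, the oddness of $\varphi_z$ and \eqref{hpos} give $R_z(x)=\int_{-x}^xh>0$.

On $[-z,z]$ the integrand vanishes at $-z$. Its derivative $h'-\eta(z)/z$ has the sign pattern $-,+,-$, where some parts may be absent. So the subset of $(-z,z)$ where the integrand is nonnegative is an interval, and it is nonempty because $R_z(z)>0$. Call its endpoints $x_1\le x_2$. Then $R_z$ is negative on $(-z,x_1]$, nondecreasing on $[x_1,x_2]$, and positive on $[x_2,\infty)$. Consequently, if $M>-z$ and $R_z(M)=0$, then
\begin{equation}\label{cross}
(x-M)R_z(x)\ge0\quad\text{for all }x.
\end{equation}
For $z=z_*$ the derivative of the integrand vanishes at $-z_*$ and is strictly increasing near that point. So $x_1=-z_*$, and $R_{z_*}\ge0$ everywhere.

\emph{Choice of $z$.} Let $M$ be a mode of $X$. If $M\le-z_*$, then $R_z(M)=0$ and \eqref{cross} hold with $z=z_*$. If $M>-z_*$, the continuous function $z\mapsto R_z(M)$ is nonnegative at $z_*$, while for large $z$
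\[R_z(M)=\int_{-z}^Mh(y)\,dy+\frac{\eta(z)}{2z}(z^2-M^2)=-\frac z2+o(z).\]
So again some $z\ge z_*$ satisfies $R_z(M)=0$ and \eqref{cross}. In Khintchine's representation of $X$ we have $\xi\ne0$ almost surely, and
\[Eh(X)\ge E\big(h(X)-\varphi_z(X)\big)=E\,\frac{R_z(M+\xi)}{\xi}\ge0 .\]
This completes the proof. \hfill$\Box$

\medskip
To locate the blind levels we need a direction of asymmetry and a restriction on the tails. The notion of skewness below is that of monotone midquantiles (see \cite{Dok,vZ79}).

\begin{definition}
We call $X$ right-skewed if $D$ is nonincreasing and not constant on $(0,1/2]$, and skewed if $X$ or $-X$ is right-skewed. For $p\ge1$, let $\mathcal C_p$ be the class of distributions with a density $g$ such that $j(u)=g(Q(u))^{1/p}$ is positive and concave on $(0,1)$.
\end{definition}

The classes $\mathcal C_p$ increase with $p$ and consist of unimodal distributions. The class $\mathcal C_1$ is that of log-concave distributions, and for $p>1$ the condition says that $g^{-(p-1)/p}$ is convex. The normal and logistic distributions belong to $\mathcal C_1$, and the Cauchy distribution to $\mathcal C_2$. For a right-skewed distribution, $\mu(\alpha)$ is nonincreasing in $\alpha$.

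\begin{corollary}\label{many}
Let $X_1,\dots,X_r$ be independent, nondegenerate and integrable. Suppose that they are all log-concave or all self-decomposable, and let $S$ be their sum. Then $\T(S)\subset\T(X_1)+\dots+\T(X_r)$. In particular:
\begin{itemize}
\item if the $X_i$ are identically distributed, the median of $S/r$ is a trimmed mean of $X_1$;
\item if the $X_i$ are right-skewed, then $\sum\med X_i\le\med S\le ES$.
\end{itemize}
\end{corollary}
\textbf{Proof.} Both classes are closed under convolution. Nondegenerate self-decomposable laws are absolutely continuous and, by \cite{Yam}, unimodal. So all partial sums are unimodal, and Theorem \ref{sum} applies repeatedly. The intervals $\T(X_i)$ are compact, and equal $[\med X_i,EX_i]$ in the right-skewed case. \hfill$\Box$

\medskip
Thus the test with kernel ${\rm I}\{Y_1+\dots+Y_r>0\}-1/2$ also has a blind level against all these distributions. The second assertion covers every positive linear combination of independent gamma, lognormal and integrable Pareto variables. Indeed, these are self-decomposable \cite{Bon}, and they are right-skewed because they are increasing convex transforms of symmetric variables (see \cite{vZ64}).

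\begin{theorem}\label{where}
Let $X$ be unimodal and right-skewed, and put $\alpha_p=\dfrac{p}{2(p+1)}$.
\begin{itemize}
\item[(a)] $B_K(\mu(1/2))>0$ for every $K\in\mathcal K$. If $E|X|<\infty$, then $\HL(X)<EX$.
\item[(b)] If $G\in\mathcal C_p$, $K\in\mathcal K$ is concave and $\alpha_p\le\alpha\le1/2$, then $B_K(\mu(\alpha))>0$. In particular, $\mu(\alpha_p)<\HL(X)$.
\item[(c)] Every $\alpha\in(0,\alpha_p)$ is a blind level of ${\rm W}$ against some right-skewed member of $\mathcal C_p$.
\end{itemize}
Hence the blind levels of ${\rm W}$ against the skewed members of $\mathcal C_p$ form exactly the interval $(0,\alpha_p)$.
\end{theorem}
\textbf{Proof.} We always translate the center to $0$. Put $\bar G=1-G$ and
\[e(u)=\bar G(-Q(u))-u=\int_{-Q(u)}^{Q(1-u)}g(x)\,dx .\]
Then $e(u)$ has, weakly, the sign of $D(u)$, and $B(0)=\int_0^1e(u)\,du$. Also $\Delta(t)=e(b(t))$ if $0<b(t)<1$, and $\Delta(t)\ge0$ if $b(t)=0$.

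(a) If the median is $0$, then $D\ge0$ and $a,b\le1/2$. So $\Delta\ge0$, and $\omega>0$ wherever $\Delta>0$. By asymmetry $\Delta\not\equiv0$. Since $dL\ge|d\Delta|$ and $\Delta(\infty)=0$, we get $B_K(0)>0$. Next, the mean is the largest trimmed mean and exceeds the median. Theorem \ref{blind}(a), applied to $-X$, gives $B(EX)<0$.

(b) Let $\mu(\alpha)=0$. If the median is $0$, use (a). Otherwise $D(1/2)<0$ and $\int_\alpha^{1/2}D=0$, so $D(u_1)=0$ for some $u_1\in(\alpha,1/2)$. Put
\[t_1=Q(1-u_1)=-Q(u_1),\qquad A=\int_\alpha^{u_1}D=-\int_{u_1}^{1/2}D>0 .\]
We have $\Delta\le0$ on $(0,t_1)$ and $\Delta\ge0$ on $(t_1,\infty)$. Since $\omega$ is nondecreasing,
\[B_K(0)\ge\omega(t_1)B(0)=K'(u_1)B(0).\]
It remains to prove that $B(0)>0$.

The integrals of $e$ over $(0,u_1)$ and over $(1-u_1,1)$ are both equal to
\[P\{X<-t_1,\ X'>t_1,\ X+X'>0\}-u_1^2/2 .\]
Therefore $B(0)=2\int_0^{u_1}e+\int_{u_1}^{1-u_1}e$.

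By concavity, $j(u)/(1-u)$ is nondecreasing, that is, $g/\bar G^p$ is nondecreasing on the support. Let $\rho>0$ be its value at $t_1$. If $u<u_1$, then $t_1\le-Q(u)\le Q(1-u)$, and between the last two points $g\ge\rho\bar G^p\ge\rho u^p$. If $u_1<u<1-u_1$, then $Q(1-u)\le-Q(u)\le t_1$, and between the first two points $g\le\rho\bar G^p\le\rho u^p$. In both cases $e(u)\ge\rho u^pD(u)$. As $D(1-u)=D(u)$,
\begin{equation}\label{lower}
\frac{B(0)}\rho\ge\int_0^{u_1}2u^pD(u)\,du+\int_{u_1}^{1/2}\big(u^p+(1-u)^p\big)D(u)\,du .
\end{equation}

Put $q=p+1$. The function $s^q/(s-\alpha_p)$ decreases on $(\alpha_p,1/2]$. Hence, for $0<s\le u_1$,
\[\int_0^s2u^p\,du\ge C_1(s-\alpha_p)_+,\qquad C_1=\frac{2u_1^q}{q(u_1-\alpha_p)} .\]
On $(0,u_1)$, $D$ is a positive mixture of indicators of intervals $(0,s)$. So the first integral in \eqref{lower} is at least $C_1\int_{\alpha_p}^{u_1}D\ge C_1A$.

On $(u_1,1/2)$, both $D$ and $u^p+(1-u)^p$ are nonincreasing. By Chebyshev's integral inequality, the second integral in \eqref{lower} is at least $-C_2A$, where
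\[C_2=\frac{(1-u_1)^q-u_1^q}{q(1/2-u_1)} .\]
With $\ell=1-2u_1\in(0,1/q)$ we have
\[C_1=2^{2-q}\,\frac{(1-\ell)^q}{1-q\ell},\qquad C_2=2^{1-q}\,\frac{(1+\ell)^q-(1-\ell)^q}{q\ell}.\]
Thus $C_1>C_2$ is equivalent to $(1+q\ell)(1-\ell)^q>(1-q\ell)(1+\ell)^q$, that is, to $\operatorname{artanh}(q\ell)>q\operatorname{artanh}\ell$. This holds by the strict convexity of $\operatorname{artanh}$ on $[0,1)$. Hence $B(0)\ge\rho(C_1-C_2)A>0$.

(c) Every positive concave $j$ on $(0,1)$ defines a member of $\mathcal C_p$, up to translation, through $Q'=j^{-p}$. It is right-skewed if $j(u)\ge j(1-u)$ for $u<1/2$, with strict inequality somewhere. Fix $\alpha\in(0,\alpha_p)$, so that $q(1-2\alpha)>1$.

Let $0<\varepsilon<1/2-\alpha$. Define $j_0$ by replacing $\min(u,1-u)$ with its chord over $[1/2-\varepsilon/2,\,1/2+\varepsilon]$. The resulting law is right-skewed and has support $\mathbb R$. Translate it so that $D=0$ on $(0,1/2-\varepsilon]$. Then $D\le0$, so $\Delta\le0$, and $\Delta$ vanishes beyond $t_0=Q(1/2+\varepsilon)$. Put
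\[A_0=-\int_0^{t_0}\Delta(t)\,dt=-E\psi_{t_0}(X)=-\int_{1/2-\varepsilon}^{1/2}D>0 .\]
Then $\mu(\alpha)=-A_0/(1-2\alpha)$. Since $g\ge(1/2-\varepsilon)^p$ on $(-t_0,t_0)$, we have $B(0)\le-2^{1-p}(1-2\varepsilon)^pA_0$. By the Cauchy--Schwarz inequality,
\[|B'(c)|=2(g*g)(2c)\le2\int g^2=2\int_0^1j_0^p\le2^{1-p}/q .\]
Therefore, for small $\varepsilon$,
\[B(\mu(\alpha))\le2^{1-p}A_0\Big(\frac1{q(1-2\alpha)}-(1-2\varepsilon)^p\Big)<0 .\]

For $j_1(u)=\min(\alpha,1-u)$ the law is right-skewed and $\mu(\alpha)=\mu(1/2)$. So $B(\mu(\alpha))>0$ by (a).

All the functions $(1-s)j_0+sj_1$, $0\le s\le1$, define right-skewed members of $\mathcal C_p$. Normalized by $Q(1/2)=0$, their quantile functions are continuous in $s$, uniformly on compact subsets of $(0,1)$. Hence $B(\mu(\alpha))$ is continuous in $s$, and it vanishes for some $s$. \hfill$\Box$

\section{Comparison of the Tests}

The functions $K$ of the characterization-based tests are not convex, so Theorem \ref{blind} does not apply to them. We compare them with ${\rm W}$ against close alternatives, which is the setting of \cite{MO}.

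\subsection{Null and Alternative Hypotheses}

Let the null distribution $F$ be symmetric about $0$, with a positive, uniformly continuous density $f$ on $\mathbb R$. A close alternative is a family $G_\theta$ such that
\[\sup_x|G_\theta(x)-F(x)-\theta H(x)|=o(\theta),\qquad\theta\downarrow0,\]
with $H$ bounded and continuous. This includes the Fernandez--Steel and contamination alternatives used in \cite{MO}. For $0<u\le1/2$ and $x=F^{-1}(u)$ put
\[m(u)=-\frac{H(x)+H(-x)}{2f(x)},\qquad v(u)=K'(u)f(x).\]
Let $\bar m(\alpha)$ be the average of $m$ over $[\alpha,1/2]$, with $\bar m(1/2)=m(1/2)$. Note that $vm$ is bounded and $v(0+)=0$.

Inverting $G_\theta$ gives $D(u)=2\theta m(u)+o(\theta)$, uniformly on compact subsets of $(0,1/2]$. So $\mu(\alpha)=\theta\bar m(\alpha)+o(\theta)$ for $\alpha>0$. At the center $c=\theta\gamma$ we have
\[K(a(t))-K(b(t))=-\theta K'(F(-t))\big(H(t)+H(-t)+2\gamma f(t)\big)+o(\theta),\]
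uniformly in $t$ and in bounded $\gamma$. The coefficient of $\theta$ is bounded and continuous, and $L$ converges weakly to $2F-1$. Hence
\begin{equation}\label{exp}
B_K(\theta\gamma)=4\theta\int_0^{1/2}v(u)\big(m(u)-\gamma\big)\,du+o(\theta),
\end{equation}
uniformly in bounded $\gamma$. In particular, for $0<\alpha\le1/2$,
\begin{equation}\label{beta}
B_K(\mu(\alpha))=\beta(\alpha)\theta+o(\theta),\qquad\beta(\alpha)=4\int_0^{1/2}v(u)\big(m(u)-\bar m(\alpha)\big)\,du .
\end{equation}
This is the expansion of \cite{MO} on the quantile scale. It reflects Jaeckel's correspondence \cite{Jae} between rank statistics and linear combinations of quantiles. The local approximate index is $a_T\beta^2(\alpha)$.

Our examples have the following form. Let $m$ be smooth on $[0,1/2]$ and constant near both endpoints, let $X\sim F$, and let $G_\theta$ be the law of
\begin{equation}\label{pert}
X+\theta\tau(X),\qquad\tau(x)=m(F(-|x|)).
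\end{equation}
For small $\theta$ this is an increasing function of $X$. The family is a close alternative with $H=-f\tau$, so it has the prescribed $m$. Moreover, $\mu(\alpha)=\theta\bar m(\alpha)$ exactly, for all admissible $\alpha$.

\subsection{Zero efficiencies}

\begin{theorem}\label{dich}
Let $K\in\mathcal K$.
\begin{itemize}
\item[(a)] If $v$ is nondecreasing, then for every close alternative $\beta(\alpha)=0$ for some $\alpha\in(0,1/2)$.
\item[(b)] Otherwise, there is a close alternative for which $\beta$ is bounded away from zero and $K$ has no blind level against $G_\theta$ for any small $\theta>0$.
\item[(c)] If $K$ is not convex on $[0,1/2]$, there is a log-concave distribution against which it has no blind level.
\end{itemize}
\end{theorem}
\textbf{Proof.} (a) The measure $dv$ is positive and has no atoms. By Fubini's theorem,
\[\int_0^{1/2}vm=\int_0^{1/2}\bar m(\alpha)(\tfrac12-\alpha)\,dv(\alpha),\qquad\int_0^{1/2}v=\int_0^{1/2}(\tfrac12-\alpha)\,dv(\alpha).\]
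So $\int vm/\int v$ is an average of the continuous function $\bar m$ over $(0,1/2)$, and therefore one of its values.

(b) Since the continuous function $v$ is not nondecreasing, there is a smooth $\chi\ge0$ with compact support in $(0,1/2)$ such that $\int v\chi'>0$. Take \eqref{pert} with $m=-\chi'$. Then $\bar m(\alpha)=\chi(\alpha)/(1/2-\alpha)$ is nonnegative and bounded. By \eqref{exp},
\[B_K(\mu(\alpha))\le-4\theta\int v\chi'+o(\theta),\]
uniformly in admissible $\alpha$.

(c) There are $u_1<u_2$ in $(0,1/2)$ with $K'(u_1)>K'(u_2)$. Let $f(x)$ be proportional to $\exp(-x^{2n})$. As $n\to\infty$, $f(F^{-1}(u))\to1/2$ for each $u\in(0,1)$. So $v(u_1)>v(u_2)$ for some $n$, and the construction in (b) applies. The density $g_\theta$ of $G_\theta$ differs from $f$ only on the support of $\tau$. On this compact set, which does not contain $0$, we have $(\log f)''<0$ and $(\log g_\theta)''\to(\log f)''$ uniformly. Hence $g_\theta$ is log-concave for small $\theta$. \hfill$\Box$

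\medskip
We call a close alternative skewed if $m$ is monotone and not constant. For $K\in\mathcal K$ and $p\ge1$ define
\begin{equation}\label{thr}
V(s)=\frac{\int_0^sK'(u)u^p\,du}{\int_0^{1/2}K'(u)u^p\,du},\qquad\alpha_{K,p}=\sup_{0<s<1/2}\frac{s-V(s)/2}{1-V(s)} .
\end{equation}

\begin{theorem}\label{local}
If $\alpha_{K,p}<\alpha\le1/2$, then $\beta(\alpha)\ne0$ for every null $F\in\mathcal C_p$ and every skewed close alternative. If $0<\alpha<\alpha_{K,p}$, then $\beta(\alpha)=0$ for some null $F\in\mathcal C_p$ and some skewed close alternative.
\end{theorem}
\textbf{Proof.} By reflection, let $m$ be nonincreasing. Then $\nu=-dm$ is a nonzero positive measure on $(0,1/2)$. Put $V_F(s)=\int_0^sv/\int_0^{1/2}v$. From \eqref{beta} and Fubini's theorem,
\begin{equation}\label{mix}
\frac{\beta(\alpha)}{4\int_0^{1/2}v}=\int_0^{1/2}\Big(V_F(s)-\frac{(s-\alpha)_+}{1/2-\alpha}\Big)\,\nu(ds),
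\end{equation}
where the subtracted term is $0$ if $\alpha=1/2$.

For $F\in\mathcal C_p$ the ratio $f(F^{-1}(u))/u^p$ is nonincreasing. Up to a constant, it is the likelihood ratio of $V_F$ to $V$, so $V_F\ge V>0$. For $\alpha<1/2$, the inequality $V(s)>(s-\alpha)/(1/2-\alpha)$ is equivalent to $\alpha>(s-V(s)/2)/(1-V(s))$. Hence the integrand in \eqref{mix} is positive when $\alpha>\alpha_{K,p}$.

Now let $0<\alpha<\alpha_{K,p}$, and take the null with $f(F^{-1}(u))=\min(u,1-u)^p$. This is the Laplace distribution for $p=1$ and a two-sided Pareto distribution for $p>1$. Here $V_F=V$. The integrand in \eqref{mix} is continuous, positive for $s\le\alpha$, and negative somewhere. So the integral vanishes for some nonzero $\nu$ with a smooth, compactly supported density. The corresponding family \eqref{pert} is the required alternative. \hfill$\Box$

\subsection{Discussion}

For ${\rm W}$ we have $v=f\circ F^{-1}$, which is nondecreasing on $(0,1/2)$ exactly when $F$ is unimodal. So Theorem \ref{dich} explains the zeros of the Wilcoxon curves in \cite{MO}, and it shows that unimodality cannot be dropped from Theorem \ref{blind}.

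For ${\rm BH}^I$, ${\rm NA}^I(k)$ and ${\rm MO}^I(k)$ we have $K'(1/2)=0$, so $v$ is never nondecreasing. Their zeros therefore depend on the alternatives chosen. Every null distribution has close alternatives against which these tests have a nonzero limit at all trimming levels.

Table \ref{tab} lists the thresholds \eqref{thr}. The decimal entries are rounded maxima of rational functions. For ${\rm BH}^I$ and $p=1$, the function to be maximized is
\[\frac{s(1-4s)}{(1-2s)(1+4s)}=\frac1{18}-\frac{(1-8s)^2}{18(1-2s)(1+4s)} .\]
The column for ${\rm BH}^I$ also applies to ${\rm NA}^I(2)$, ${\rm NA}^I(3)$ and ${\rm MO}^I(1)$, whose functions $K$ are proportional to $u(1-u)$.

\begin{table}[h!]
\centering
\begin{tabular}{lcccc}
\hline
Null class & ${\rm W}$ & ${\rm BH}^I$ & ${\rm NA}^I(4)$ & ${\rm MO}^I(2)$\\
\hline
$\mathcal C_1$ (contains normal and logistic) & $1/4$ & $1/18$ & $0.046$ & $0.116$\\
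$\mathcal C_2$ (contains also Cauchy) & $1/3$ & $0.138$ & $0.128$ & $0.178$\\
\hline
\end{tabular}
\caption{Trimming levels above which no skewed close alternative gives zero efficiency}
\label{tab}
\end{table}

Two questions are left open. We have not proved Corollary \ref{many} for three or more arbitrary unimodal summands; the induction stops because their partial sums need not be unimodal. We also do not know whether the entries of Table \ref{tab} for the characterization-based tests remain valid against fixed alternatives. In that setting Theorem \ref{where} gives the sufficient levels $1/4$ and $1/3$ for ${\rm BH}^I$ and ${\rm NA}^I(k)$, whose functions $K$ are concave.

In conclusion, the Wilcoxon test has a blind level against every unimodal alternative, but this level can be avoided when the asymmetry has a direction. Centering at the median, or at the mean when it exists, avoids it for all skewed unimodal alternatives. Trimming at least a quarter from each end avoids it for the skewed log-concave ones, and trimming at least a third does so for the skewed members of $\mathcal C_2$. Every smaller positive level fails for some member of the respective class.

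\end{document}
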